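# Monotone Non-stationary Bandits without Prior Knowledge of the Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm can run a truthful pay-per-click auction only if it is monotone, meaning that a higher bid never costs an advertiser clicks. When click-through rates change by an unknown amount, the known optimal algorithms rely on data-dependent restarts and have no such guarantee. We propose MonoTrack, an allocation rule that is monotone in every round, for every click table and every random seed. With $K$ advertisers and $T$ rounds, its dynamic regret is
$$\tilde O\Big(\min\big\{\sqrt{SKT},\ \sqrt{KT}+(KV)^{1/3}T^{2/3}\big\}\Big),$$
where $S$ is the number of stationary periods and $V$ is the total variation. The rule knows neither $S$ nor $V$. Both rates are optimal up to logarithmic factors even without monotonicity. We also obtain an ex-post truthful mechanism with the same regret.

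## 1 Introduction

In a pay-per-click auction, $K$ advertisers (agents) each bid a value per click. In each of $T$ rounds the platform shows one ad and sees whether it is clicked. The click-through rates (CTRs) are unknown, so maximizing welfare is a multi-armed bandit (MAB) problem. An allocation rule admits truthful payments only if each agent's clicks are nondecreasing in her bid [Myerson, 1981]. With randomized payments, this condition is also sufficient under bandit feedback [Babaioff et al., 2015]. Slivkins [2011] therefore posed the problem of designing MAB algorithms under the monotonicity constraint.

CTRs move as products and audiences change, and the platform rarely knows how often this will happen. Without incentives, this ignorance costs only logarithmic factors [Auer et al., 2019; Chen et al., 2019]. To our knowledge, it has remained open whether a monotone rule can adapt in this way.

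The difficulty is that an adaptive algorithm must explore more after finding changes, and the changes it finds depend on the bids. A faint change is visible only in an ad that is shown often. A tiny increase in one bid can therefore decide whether a change is detected. That in turn can decide whether a much larger change is noticed later, and the outcome may hurt the agent who raised her bid.

In this paper, we show that monotonicity and adaptation are compatible. MonoTrack builds each log-CTR estimate in levels of increasing precision, and each level may alter the previous one only slightly. Each level also sets its own exploration frequency, by comparing preselected pairs of time blocks at many lags. Hence a faint change can influence only small corrections. As a result, the estimates and the exploration bonus respond to a log-bid with slope at most $1/4$, and the bid's direct effect always dominates. We need no lower bound on the CTRs, the sizes of the changes or the lengths of the stationary periods.

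**Related Works:** Babaioff et al. [2014] and Devanur and Kakade [2009] proved $T^{2/3}$ lower bounds for deterministic truthful mechanisms. Babaioff et al. [2015] gave the monotone rule NewCB, which has $\tilde O(\sqrt{KT})$ regret for stationary CTRs. Hu and Simchi-Levi [2026] recently obtained a monotone rule with regret $O(\sqrt{KT\log(2K)})$ for adversarial clicks, also by controlling sensitivity to bids. Their benchmark is the best fixed agent. Restarting such a rule on a fixed schedule, as in [Besbes et al., 2014], gives dynamic regret $\tilde O((KV)^{1/3}T^{2/3})$. This requires knowing $V$, and the bound is of order $T^{2/3}$ even for one abrupt change.

Without monotonicity, square-root regret for a known number of changes goes back to Auer et al. [2002] and Garivier and Moulines [2011]. The need for prior knowledge was removed by Auer et al. [2019] and Chen et al. [2019], with extensions by Wei and Luo [2021] and Suk and Kpotufe [2022].

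We use several earlier devices. Designating one agent per round comes from NewCB. Randomly scheduled checks at many scales come from Auer et al. [2019] and Chen et al. [2019]. Ding et al. [2020] run multiscale two-sample tests on rounds selected independently of the data, as we do. Our projections onto confidence intervals of several widths are a variant of the method of Lepski [1990].

## 2 Methodology

### 2.1 Problem Formulation

Let $2\le K\le T$. Agent $j$ submits a bid $b_j\in[0,1]$ before the first round. A *click table* $y\in\{0,1\}^{T\times K}$ records whether each ad would be clicked in each round. In round $t$ the rule shows agent $I_t$ and observes only $y_{t,I_t}$.

**Definition 1.** A rule is *pointwise monotone* if the following holds for every click table, seed, round $t$, agent $i$ and bids of the other agents: if $I_t=i$ under the bid $b_i$, then $I_t=i$ under every bid $b_i'>b_i$.

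This implies ex-post monotonicity, which concerns only the total number of clicks, averaged over the seed.

### 2.2 Non-stationary Environment

The following assumption is used only for the regret bound.

**Assumption 1 (Independent clicks).** The rows of the click table are independent of each other and of the seed. Their means $\mu_{t,j}=E[y_{t,j}]$ are fixed in advance.

The dynamic regret is
$$R(T)=E\sum_{t=1}^T\Big(\max_j b_j\mu_{t,j}-b_{I_t}\mu_{t,I_t}\Big).$$

For $\varepsilon\ge0$, let $S(\varepsilon)$ be the smallest number of intervals that partition $\{1,\dots,T\}$ so that $|\mu_{t,j}-\mu_{t',j}|\le\varepsilon$ for all $j$ whenever $t,t'$ lie in the same interval. Thus $S=S(0)$ is the number of stationary periods.

### 2.3 Proposed Algorithm: MonoTrack

Write $[x]_0^1=\min\{1,\max\{0,x\}\}$. Put $\psi(x)=\ln\max\{x,1/T\}$, $\beta_j=\psi(b_j)$ and $L=\lceil\log_2T\rceil+1$. A maximum over an empty set is $0$.

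**Cycles and blocks.** Let $N$ be the smallest power of two with $KN\ge T$. We describe the rule on $KN<2T$ rounds and stop it at round $T$. In the analysis, the extra rounds have means $\mu_{T,j}$.

*Cycle* $c\in\{0,\dots,N-1\}$ consists of rounds $cK+1,\dots,cK+K$, and round $cK+j$ is *designated* for agent $j$. For $m\in\{1,2,4,\dots,N\}$, the *block* of length $m$ and index $a$ is the set of cycles $\{am,\dots,(a+1)m-1\}$. There are at most $L$ lengths. For a block $B$ of length $m$, define
$$\bar y_j(B)=\frac1m\sum_{c\in B}y_{cK+j,j},\qquad C_j(B)=\Big\{x\in[0,1]:\big|\sqrt x-\sqrt{\bar y_j(B)}\big|\le\sqrt{2L/m}\Big\}.$$
These intervals are defined from the full table, so they do not depend on the bids. Lemma 1 shows that the rule uses only the ones it has observed.

**Levels.** Set
$$\rho=150L^2,\qquad r_h=L\rho^{1-h},\qquad w_h=24Lr_h,\qquad W_h=48w_h.$$
Let $d_h$ be the smallest of $1,2,4,\dots$ that is at least $r_h\sqrt N/L^2$. The set $\mathcal D_h=\{1,2,4,\dots,d_h\}$ contains the candidate refresh periods, measured in blocks. It has at most $L$ elements.

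Starting from $z^0_j(c)=0$, level $h\in\{1,\dots,L\}$ produces a log-CTR estimate $z_j^h(c)$ within $r_h$ of $z^{h-1}_j(c)$. The scores and estimated gaps are
$$u^h_j(c)=\beta_j+z^h_j(c),\qquad g^h_j(c)=\min\Big\{1,\ \max_l u^h_l(c)-u^h_j(c)\Big\},\qquad g_j^h(B)=\max_{c\in B}g^h_j(c).$$
We now describe level $h$. All its random choices are made independently before play.

**Detection pairs.** For $d\in\mathcal D_h$ with $d\ge2$, a *$d$-pair* $(B',B)$ consists of two blocks of equal length $m$, where the index of $B$ exceeds that of $B'$ by at least $1$ and at most $d$. For each $d$, every $d$-pair is *selected* with probability $d_h^{-2}$.

For $0\le q\le\log_2m$, let $B[q]$ be the block formed by the first $m/2^q$ cycles of $B$. We say that $(j,q)$ *separates* the $d$-pair if $C_j(B'[q])$ and $C_j(B[q])$ are more than $r_h/d$ apart. The *alarm* of the pair is
$$\max_{(j,q)\text{ separating}}\left[2-\frac{\max\{g_j^{h-1}(B'[q]),\,g_j^{h-1}(B[q])\}}{2^{q/2}W_h}\right]_0^1.\tag{1}$$
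Set $\sigma_{h,d_h}\equiv1$. For $d<d_h$, the *switch* $\sigma_{h,d}(c)$ is the largest alarm among the selected $2d$-pairs that end before cycle $c$. Switches are nondecreasing in $c$.

**Refresh blocks.** Draw $\xi_h$ uniformly from $\{0,\dots,d_h-1\}$. For $d\in\mathcal D_h$, a block is a *$d$-refresh block* if its index equals $\xi_h$ modulo $d$. Its weight for agent $j$ is
$$\alpha_{j,d}(B)=\Big[6\sigma_{h,d}(\min B)-1-g_j^{h-1}(B)/w_h\Big]_0^1.\tag{2}$$
Let $B_{m,d}(c)$ be the last $d$-refresh block of length $m$ that ends before $c$.

**Soft projection.** Fix $j$ and $c$, and put $z=z_j^{h-1}(c)$. For $\alpha\in[0,1]$ and an interval $P=[p,p']$, let $\Pi_{\alpha,P}$ be the projection onto
$$\big[\min\{p,\ z+(2\alpha-1)r_h\},\ \ \max\{p',\ z-(2\alpha-1)r_h\}\big].\tag{3}$$

> **Algorithm 1: Refinement at level $h$** (agent $j$, cycle $c$)
>
> 1. For each $d\in\mathcal D_h$, set $x_d\leftarrow z$. Then, for $m=N,N/2,\dots,1$, if $B=B_{m,d}(c)$ exists, set $x_d\leftarrow\Pi_{\alpha_{j,d}(B),\,\psi(C_j(B))}(x_d)$.
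> 2. Set $x\leftarrow z$. For $d=d_h,d_h/2,\dots,1$, set $x\leftarrow\Pi_{[2\sigma_{h,d}(c)-1]_0^1,\,\{x_d\}}(x)$.
> 3. Return $z^h_j(c)=x$.

**Bonus.** The bonus $\theta(c)$ is the largest of the following requests, over all levels $h$:

- a *detection request* $3\cdot2^{q/2}W_h$ whenever $c\in B'[q]\cup B[q]$ for a selected pair;
- a *refresh request* $6w_h\sigma_{h,d}(c)$ whenever $c$ lies in a $d$-refresh block.

> **Algorithm 2: MonoTrack** (input: $K$, $T$ and the bids)
>
> 1. Draw the selected pairs and the offset of every level.
> 2. At the start of cycle $c$, run Algorithm 1 for $h=1,\dots,L$ and all agents, and compute $\theta(c)$.
> 3. In round $cK+j$, show $j$ if $g^L_j(c)\le\theta(c)$. Otherwise show the agent with the largest score $u^L_l(c)$, breaking ties by index.

## 3 Analysis

We first establish monotonicity. We then bound the two sources of regret, exploration and detection delay. Complete proofs are in the appendix.

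**Lemma 1.** MonoTrack can be run using only the clicks it observes.

**Lemma 2.** Fix the table and the seed, and raise one $\beta_i$ by $\delta$. Then every $z^h_j(c)$ and every $\theta(c)$ changes by at most $\delta/4$.

*Proof Sketch.* Bids enter a level only through the previous level's gaps, divided by $w_h$ or more. The level moves an estimate by at most $r_h$. Since it uses only maxima and minima, perturbations do not accumulate over time, and the level adds $O(\delta r_h/w_h)=O(\delta/L)$.

**Theorem 1.** MonoTrack is pointwise monotone.

For the regret analysis, fix $\varepsilon\ge1/T$ and a partition into $s=S(\varepsilon)$ intervals. Put
$$M=\varepsilon N+\sqrt{sN}.$$
A *segment* is the set of cycles whose first rounds lie in one interval. A block is *intact* if it does not contain the last cycle of any segment. All rounds of an intact block lie in one interval.

For a segment, let $\mu_j^\circ$ be the larger of $1/T$ and the maximum of $\mu_{t,j}$ over its interval. Then $\mu^\circ_j-\varepsilon\le\mu_{t,j}\le\mu_j^\circ$ on that interval. Define the values and truncated true gaps by
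$$v_j=e^{\beta_j}\mu^\circ_j,\qquad v_*=\max_jv_j,\qquad F(x)=\min\{1,\ln(v_*/x)\},\qquad\Delta_j=F(v_j).$$
A cycle inherits these quantities from its segment. Cycle $c$ is *$h$-accurate* if
$$\big|F(e^{u^\ell_j(c)})-\Delta_j\big|\le r_{\ell+1}\quad\text{for all }1\le\ell\le h\text{ and all }j\text{ with }\Delta_j\le6r_\ell.$$
Every cycle is $0$-accurate.

**Lemma 3.** If $c$ is $h$-accurate, then $|g^{h'}_j(c)-\Delta_j|\le6r_{h+1}+\Delta_j/2$ for all $j$ and all $h'\ge h$.

Call the table *valid* if $\bar\mu_j(B):=E[\bar y_j(B)]$ lies in $C_j(B)$ for all $j$ and $B$. In the next two lemmas, a valid table is fixed and expectations are over the seed. The first bounds the cost of exploration.

**Lemma 4.** $E\sum_c\theta(c)=O(L^6M)$.

The second bounds the time during which a level is out of date.

**Lemma 5.** There is an absolute constant $C$ with the following property. For every $h\in\{0,\dots,L\}$ and $\nu\in(0,1]$, there is a set of cycles $U_h(\nu)$, determined by the random choices of levels $1,\dots,h$, such that:

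1. every cycle outside $U_h(\nu)$ with $v_*\ge\nu$ is $h$-accurate;
2. $U_h(\nu)$ is a union of at most $h(2s+L)$ intervals;
3. $E|U_h(\nu)|\le CL^5M/(\nu r_h)$.

*Proof Sketch.* Blocks of length $n=\tilde O(1/(\nu r_h^2))$ are precise enough for level $h$. Period $d$ fails when its last refresh block disagrees with the present. Each disagreeing $d$-pair contributes at most $n/d$ such cycles in expectation. There are at most $sd^2$ of these pairs, and only about $d_h^2$ pass before one is selected and turns on a shorter period. This gives $n\min\{sd,d_h^2/d\}\le nd_h\sqrt s$ cycles, whatever $d$ is.

Combining the lemmas gives the regret bound.

**Theorem 2.** Under Assumption 1, for all bids and all CTR sequences, MonoTrack satisfies
$$R(T)=O\Big(\log^7T\cdot\inf_{\varepsilon\ge0}\big\{\varepsilon T+\sqrt{S(\varepsilon)KT}\big\}\Big).$$
In particular, $R(T)=\tilde O(\sqrt{SKT})$.

For $S\le T/K$, every algorithm has worst-case regret $\Omega(\sqrt{SKT})$. This follows by setting all bids to one and concatenating $S$ independent copies of the lower-bound instance of Auer et al. [2002].

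## 4 Extensions

### 4.1 Drifting Click-through Rates

Let $V=\sum_{t<T}\max_j|\mu_{t+1,j}-\mu_{t,j}|$.

**Corollary 1.** The same rule has $R(T)=\tilde O\big(\sqrt{KT}+(KV)^{1/3}T^{2/3}\big)$.

*Proof.* Extend each interval until the next round would make some CTR oscillate by more than $\varepsilon$. Every interval but the last, together with the step leaving it, carries variation greater than $\varepsilon$. Hence $S(\varepsilon)\le1+V/\varepsilon$. Take $\varepsilon=(KV/T)^{1/3}$ in Theorem 2. If $V=0$, use $S=1$. ∎

Up to logarithmic factors, this matches the lower bound of Besbes et al. [2014], which holds for $1/K\le V\le T/K$ even when $V$ is known.

### 4.2 Truthful Mechanism

We apply the self-resampling procedure of Babaioff et al. [2015] with $\gamma=1/(KT)$. Independently for each agent, with probability $\gamma$, replace $b_i$ by $b_i\zeta_i^{1/(1-\gamma)}$, where $\zeta_i$ is uniform on $[0,1]$. Run MonoTrack on the resulting bids. Charge agent $i$ the price $b_i$ per click, and refund $b_i/\gamma$ per click if her bid was replaced.

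**Corollary 2.** For every click table and all bids of the others, truthful bidding maximizes an agent's expected utility. A truthful agent never has negative utility. Under Assumption 1, the welfare regret obeys the bounds of Theorem 2 and Corollary 1.

*Proof.* Let $a(x)$ be the agent's expected number of clicks when MonoTrack receives $x$ as her bid. By Theorem 1, $a$ is nondecreasing. So is her expected number of clicks when she bids $b$, which is
$$\bar a(b)=(1-\gamma)a(b)+\gamma E\,a(b\zeta^{1/(1-\gamma)}).$$
Her expected refund is
$$\Psi(b)=b\,E\,a(b\zeta^{1/(1-\gamma)})=(1-\gamma)b^\gamma\int_0^ba(x)x^{-\gamma}dx.$$
Differentiating gives $\Psi(b)=\int_0^b\bar a$. With value $v$, her expected utility is $(v-b)\bar a(b)+\int_0^b\bar a$, which is maximized at $b=v$. She never pays more than her bid per click. Some bid is replaced with probability at most $1/T$, which adds at most $1$ to the regret. ∎

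## 5 Conclusion

We gave a pointwise monotone bandit rule that attains the optimal dynamic regret, up to logarithmic factors, under both abrupt and gradual change and without prior knowledge of either. Truthful pay-per-click auctions can therefore track changing CTRs at essentially the unconstrained rates. The guarantee is theoretical: the constants are large, and the power of the logarithm has not been optimized. The payments also inherit the high variance of self-resampling.

## A Proofs for Monotonicity

Let $Z=[z-r_h,z+r_h]$ and let $Q$ be any interval. The endpoints in (3) give four facts.

- **(P1)** $\Pi_{\alpha,P}$ maps $Z$ into $Z$, because (3) meets $Z$.
- **(P2)** $\Pi_{0,P}$ is the identity on $Z$, because (3) then contains $Z$.
- **(P3)** If $P$ meets $Q$, then $\Pi_{\alpha,P}$ maps $Q$ into $Q$, because (3) contains $P$.
- **(P4)** If $P\subseteq Q$ and $Z$ meets $Q$, then $\Pi_{1,P}$ takes values in $Q$, because (3) then lies in $Q$.

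By (P1), $|z^h_j(c)-z_j^{h-1}(c)|\le r_h$. Summing the geometric series, for $h'\ge h-1$ we have
$$|z_j^{h'}(c)-z_j^{h-1}(c)|\le2r_h,\qquad|g_j^{h'}(c)-g_j^{h-1}(c)|\le4r_h.\tag{4}$$

### A.1 Proof of Lemma 1

We use induction on the cycle and, within a cycle, on the level. The weights (2) and the bracket in (1) depend only on quantities already computed. By (P2), an interval is needed only when its weight or its bracket is positive.

If $\alpha_{j,d}(B)>0$, then (4) gives, for every $c\in B$,
$$g_j^L(c)\le g_j^{h-1}(B)+w_h<6w_h\sigma_{h,d}(\min B)\le\theta(c).$$
If the bracket in (1) is positive for $(j,q)$ and a selected pair, then for every $c\in B'[q]\cup B[q]$,
$$g_j^L(c)\le2\cdot2^{q/2}W_h+4r_h\le\theta(c).$$
In both cases $j$ was shown in all her designated rounds of the relevant blocks, so the required intervals are known. ∎

### A.2 Proof of Lemma 2

We show by induction that every $z^h_j(c)$ changes by at most $h\delta/(4L)$. This is clear for $h=0$.

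Assume the claim for $h-1$. The change in each score $u^{h-1}_j(c)$ lies in $[-\delta/4,5\delta/4]$, so each gap $g_j^{h-1}$ changes by at most $2\delta$. Whether $(j,q)$ separates a pair does not depend on the bids. Hence each alarm and each switch changes by at most $2\delta/W_h$.

It follows that each weight in Algorithm 1 changes by at most
$$12\delta/W_h+2\delta/w_h\le3\delta/w_h.$$
The output $z^h_j(c)$ is a fixed composition of maxima and minima. Its arguments are bid-independent numbers, $z$, and numbers of the form $z\pm(2\alpha-1)r_h$. Such a composition is $1$-Lipschitz in the maximum norm. The output therefore changes by at most
$$\frac{(h-1)\delta}{4L}+\frac{6r_h\delta}{w_h}=\frac{h\delta}{4L}.$$

Detection requests do not depend on the bids. A refresh request changes by at most $6w_h\cdot2\delta/W_h=\delta/4$. So $\theta(c)$ changes by at most $\delta/4$. ∎

### A.3 Proof of Theorem 1

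Raise $b_i$, and let $\delta$ be the increase in $\beta_i$. If $\delta=0$, nothing changes. Assume $\delta>0$, and consider a round of cycle $c$ that is designated for $j$.

Gaps are at most $1\le W_1$, so at level $1$ every bracket in (1) equals $1$. Thus the requests of level $1$ do not depend on the bids. Refresh requests of later levels are at most $6w_2=144/150<1$. Therefore, whether $\theta(c)\ge1$ does not depend on the bids. If it holds, both runs show $j$.

Otherwise, in both runs, $j$ is shown exactly when $u_j^L(c)+\theta(c)\ge\max_lu_l^L(c)$. By Lemma 2, the difference $u^L_i(c)-u^L_l(c)$ increases by at least $\delta/2$ for every $l\ne i$, while $\theta(c)$ changes by at most $\delta/4$. Suppose $i$ was shown under the lower bid.

- If $i=j$, then $u_i^L+\theta\ge u_l^L$ for all $l$, and this remains true.
- If $i\ne j$, then $u_i^L\ge u_l^L$ for all $l$, and $u_i^L>u_j^L+\theta$. After the increase, $i$ is the unique maximizer and the second inequality remains true.

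In both cases $i$ is still shown. ∎

## B Proofs for the Regret Bound

### B.1 Proof of Lemma 3

For $h=0$ the claim holds because $6r_1\ge1$. Let $h\ge1$ and $r=r_{h+1}$, so that $3r<1$. Put $A_j=F(e^{u_j^{h'}(c)})$.

Every agent has $\Delta_j\le6r_1$. Let $\ell\le h$ be the last level with $\Delta_j\le6r_\ell$. Accuracy and (4) give $|A_j-\Delta_j|\le3r_{\ell+1}$. Either $\ell=h$ or $\Delta_j>6r_{\ell+1}$, so
$$|A_j-\Delta_j|\le\max\{3r,\Delta_j/2\}.$$
In particular, $A_j\ge-3r$ for all $j$, and $A_j\le3r<1$ for a best agent. Hence $|\max_lu_l^{h'}(c)-\ln v_*|\le3r$. This gives $|g_j^{h'}(c)-A_j|\le3r$, and the claim follows. ∎

### B.2 Proof of Lemma 4

We bound $\theta(c)$ by the sum of the requests. Fix a level $h$.

*Detection requests.* A selected pair of length $m$ requests in total at most
$$2\sum_{q\ge0}(m/2^q)\cdot3\cdot2^{q/2}W_h\le22mW_h.$$
There are at most $Nd/m$ $d$-pairs of length $m$. Summing over $m$ and $d$, the expected total is at most $44LW_hN/d_h$.

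*Refresh requests.* The switches of level $h$ are independent of $\xi_h$. A cycle lies in a $d$-refresh block with probability at most $L/d$. The expected total is therefore at most $6w_hLN\sum_d\pi_d/d$, where $\pi_d$ is the probability that $\sigma_{h,d}$ is ever positive.

The term $d=d_h$ contributes $1/d_h$ to this sum. The terms with $d>r_h/(2\varepsilon)$ contribute at most $4\varepsilon/r_h$.

For any other $d$, consider a $2d$-pair whose span contains no last cycle of a segment. Its block means differ by at most $\varepsilon\le r_h/(2d)$. Since the table is valid, no $(j,q)$ separates it. For each length, at most $\sum_{l=1}^{2d}(l+1)\le5d^2$ of the $2d$-pairs span a given cycle. Thus $\pi_d\le5Lsd^2/d_h^2$, and these terms contribute at most
$$\sum_{d\in\mathcal D_h}\min\Big\{\frac1d,\frac{5Lsd}{d_h^2}\Big\}\le\frac{4\sqrt{5Ls}}{d_h}.$$

Since $w_h,W_h=O(Lr_h)$ and $r_h/d_h\le L^2/\sqrt N$, level $h$ contributes $O(L^{9/2}\sqrt{sN}+L^2\varepsilon N)$. Summing over the $L$ levels proves the lemma. ∎

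### B.3 Proof of Lemma 5

We first prove three auxiliary lemmas for a valid table.

**Lemma 6.** Let $a\in(0,1]$ and $\varepsilon\le a\nu$. Let $B$ be an intact block of length $m\ge16L/(\nu a^2)$, in a segment with values $v_j$. Then every $x\in C_j(B)$ satisfies
$$|e^{\beta_j}x-v_j|\le a(v_j+2\nu).$$
The same holds with $\max\{x,1/T\}$ in place of $x$.

*Proof.* Write $\bar\mu=\bar\mu_j(B)$ and $\kappa=2\sqrt{2L/m}$. Validity gives $|\sqrt x-\sqrt{\bar\mu}|\le\kappa$. Hence
$$|x-\bar\mu|\le2\kappa\sqrt{\bar\mu}+\kappa^2\le a\bar\mu+2\kappa^2/a\le a\mu_j^\circ+a\nu.$$
Add $|\bar\mu-\mu_j^\circ|\le a\nu$ and multiply by $e^{\beta_j}\le1$. Raising $x$ to $1/T$ only moves it toward $\mu_j^\circ$. ∎

Fix $h\ge1$ and $\nu\in(0,1]$, and write $r=r_h$ and $\eta=r_{h+1}$. Let $n$ be the smallest power of two that is at least $10^6L/(\nu\eta^2)$. The next two lemmas assume
$$\varepsilon\le\nu\eta/200\qquad\text{and}\qquad n\le N.\tag{5}$$

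Let $G$ be a segment with $v_*\ge\nu$. Let $G'$ be any segment, and mark its quantities with primes. Let $\mathcal J$ consist of the agents with $\Delta_j\le6r$, together with one best agent of $G'$. Define
$$D=\max_{j\in\mathcal J}|v_j'-v_j|/v_*.$$
We say that $G'$ *agrees* with $G$ if $D\le\eta/10$. Every segment agrees with itself.

The set $\mathcal J$ contains a best agent of each segment, so $|v_*'-v_*|\le Dv_*$. Suppose $D\le1/2$. Then $v_*'\ge\nu/2$ and $|\ln(v_*'/v_*)|\le2D$. Since $F$ is $(e/v_*)$-Lipschitz, we get $|\Delta'_j-\Delta_j|\le5D$ for $j\in\mathcal J$. Hence $\max\{\Delta_j,\Delta_j'\}\le6r+5D$ on $\mathcal J$. By Lemma 3, every $(h-1)$-accurate cycle $c\in G\cup G'$ then satisfies
$$g_j^{h-1}(c)\le15r+7.5D\qquad(j\in\mathcal J).\tag{6}$$

For the segment $G$, define the interval
$$Q_j=\{x:|F(e^{\beta_j+x})-\Delta_j|\le\eta\}.$$

**Lemma 7 (Agreement gives accuracy).** Let $c\in G$ be $(h-1)$-accurate, and let $d\in\mathcal D_h$. Suppose that:

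- for every length $m\le n$, the block $B_{m,d}(c)$ exists, is intact and lies in a segment that agrees with $G$;
- the block $B=B_{n,d}(c)$ consists of $(h-1)$-accurate cycles, and $\sigma_{h,d}(\min B)\ge1/2$.

Then, for every $j$ with $\Delta_j\le6r$, Step 1 of Algorithm 1 ends with $x_d\in Q_j$.

*Proof.* We first check that $Z$ contains the point $\ln\mu_j^\circ\in Q_j$. For $h=1$ this holds because $r_1\ge\ln T$. For $h\ge2$ it follows from $(h-1)$-accuracy, since $7r<1$ makes the truncation in $F$ inactive.

By (6), $g_j^{h-1}(B)\le16r\le w_h$, so $\alpha_{j,d}(B)=1$. Apply Lemma 6 to $B$ with $a=\eta/20$. For every $x\in\psi(C_j(B))$,
$$|e^{\beta_j+x}-v_j|\le Dv_*+a(v_j'+2\nu)\le0.3\,\eta v_*.$$
The Lipschitz bound on $F$ gives $\psi(C_j(B))\subseteq Q_j$. By (P4), $x_d\in Q_j$ after length $n$ is processed.

For a shorter block $\tilde B$, the interval $\psi(C_j(\tilde B))$ contains $x=\psi(\bar\mu_j(\tilde B))$. This point satisfies $|e^{\beta_j+x}-v_j|\le\varepsilon+\eta v_*/10$, so it lies in $Q_j$. By (P3), the remaining projections keep $x_d$ in $Q_j$. ∎

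**Lemma 8 (Disagreement gives an alarm).** Let $(B',B)$ be a $d$-pair of intact blocks of length $n$, with $B'\subseteq G'$, $B\subseteq G$ and $d\ge20\rho/\nu$. Suppose that $G'$ does not agree with $G$. Suppose also that every cycle of $B'\cup B$ whose best value is at least $\nu/2$ is $(h-1)$-accurate. Then the alarm of the pair equals $1$.

*Proof.* Let $j\in\mathcal J$ attain $D$, and put $\bar D=\min\{D,1\}>\eta/10$. Let $q\ge0$ be the largest integer with $2^{q/2}\le10\bar D/\eta$. Then
$$n/2^q\ge10^4L/(\nu\bar D^2)\qquad\text{and}\qquad2^{q/2}\ge7\bar D/\eta.$$
By (5), Lemma 6 applies to $B[q]$ and $B'[q]$ with $a=\bar D/20$. Since $e^{\beta_j}\le1$, the distance between their intervals is at least
$$Dv_*-a(v_j+v_j'+4\nu)\ge\big(D-a(6+D)\big)v_*\ge\tfrac{13}{20}D\nu>\frac{\eta\nu}{20}\ge\frac rd.$$
So $(j,q)$ separates the pair.

Next, $2^{q/2}W_h\ge\max\{30r,15\bar D\}\ge15r+7.5\bar D$. This bounds both gaps in (1): use (6) if $D\le1/2$, and the fact that gaps are at most $1$ otherwise. The bracket in (1) therefore equals $1$. ∎

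We now prove Lemma 5 by induction on $h$, for all $\nu$ at once. Set $U_0(\nu)=\emptyset$. For $h\ge1$, put $X=L^5M/(\nu r)$.

If $X\ge10^{-6}N$, let $U_h(\nu)$ contain all cycles. This satisfies the lemma for $C\ge10^6$. Otherwise, observe that
$$n\le4.5\cdot10^{10}\frac{L^5}{\nu r^2},\qquad\frac{X^2}N\ge\frac{L^{10}s}{(\nu r)^2},\qquad\varepsilon<\frac{\nu r}{10^6L^5}.\tag{7}$$
These inequalities and $X<10^{-6}N$ imply (5).

**Construction.** Let $\hat d(c)$ be the smallest $d$ with $\sigma_{h,d}(c)=1$. It is nonincreasing in $c$. Let $U_h(\nu)$ be the union of four sets.

- **(a)** The union $U'$ of the length-$n$ blocks that meet $U_{h-1}(\nu/2)$ or are not intact.
- **(b)** For each $d$, the cycles in $[c_d,c_d+2nd)$, where $c_d$ is the first cycle with $\sigma_{h,d}\ge1/2$, if there is one.
- **(c)** For each $m\le n$ and each $d$, the cycles $c$ with $B_{m,d}(c)\subseteq U'$.
- **(d)** For each $m\le n$ and each $d$, the cycles $c$ with $v_*\ge\nu$ and $d\le\hat d(c)$ for which $B_{m,d}(c)$ lies outside $U'$, in a segment that does not agree with the segment of $c$.

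Every block of length at most $n$ is either contained in $U'$ or disjoint from it.

**Accuracy.** Let $c\notin U_h(\nu)$ have $v_*\ge\nu$, and let $\Delta_j\le6r$. By (a), $c$ is $(h-1)$-accurate.

Take any $d\le\hat d(c)$ with $\sigma_{h,d}(c)\ge1/2$. By (b), $c\ge c_d+2nd$. So each $B_{m,d}(c)$ with $m\le n$ exists and starts no earlier than $c_d$. By (c) and (d), these blocks lie outside $U'$ and in agreeing segments. Those segments have best value at least $\nu/2$, so the blocks consist of $(h-1)$-accurate cycles. Lemma 7 gives $x_d\in Q_j$.

In Step 2 of Algorithm 1, the iteration $d=\hat d(c)$ sets $x=x_d\in Q_j$. Each later iteration has weight zero or has $x_d\in Q_j$. By (P2) and (P3), $z^h_j(c)\in Q_j$. Thus $c$ is $h$-accurate.

**Number of intervals.** Part (a) adds at most $s$ intervals, and (b) adds at most $L$. Part (c) adds none, because the cycles that have a given block as their last refresh block form an interval starting right after it.

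Part (d) meets each segment in an initial interval. Indeed, if $c$ qualifies, its refresh block ended before the segment began, so every earlier cycle of the segment qualifies too. Hence (d) adds at most $s$ intervals.

**Size of (a), (b) and (c).** Condition on the random choices of the levels below $h$, which fixes $U'$. The set $U_{h-1}(\nu/2)$ has at most $2sL^2$ intervals, so
$$|U'|\le|U_{h-1}(\nu/2)|+5sL^2n.$$
Part (b) has at most $4nd_h$ cycles.

For fixed $(m,d)$, each length-$m$ block in $U'$ is a $d$-refresh block with probability $1/d$. It then remains the last one for at most $md$ cycles. So (c) has expected size at most $L^2|U'|$.

**Size of (d).** Fix $(m,d)$ and put $d'=\max\{1,md/n\}$. This is a power of two with $d'\le d$. List all pairs $(B',B)$ of length-$n$ blocks outside $U'$ such that:

- the index of $B$ exceeds that of $B'$ by at least $1$ and at most $d'$;
- the segment of $B$ has $v_*\ge\nu$, and the segment of $B'$ does not agree with it.

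The list does not depend on the random choices of level $h$. Let $Y$ be the number of listed pairs with $d\le\hat d(\min B)$.

Suppose $c\notin U'$ belongs to (d) through $(m,d)$. Then the length-$n$ blocks containing $B_{m,d}(c)$ and $c$ form one of these $Y$ pairs. For fixed $c$ and $B'$, the probability over $\xi_h$ that $B_{m,d}(c)\subseteq B'$ is at most $1/d'$. Since $\hat d$ is independent of $\xi_h$, the expected number of such cycles is at most $(n/d')E[Y]$.

Each listed pair has the last cycle of a segment strictly between its blocks. Hence $Y\le sd'^2$. If $d'<20\rho/\nu$, the contribution is at most $20\rho ns/\nu$.

Suppose instead that $d'\ge20\rho/\nu$. By Lemma 8, every listed pair has alarm $1$ as a $d'$-pair. Once a selected one has ended, we have $\hat d\le d'/2<d$. Order the list by the second block. The expected number of pairs up to and including the first selected one is at most $d_h^2$. At most $d'$ further pairs share its second block. Thus $E[Y]\le2d_h^2$, and the contribution is at most
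$$n\min\{sd',\,2d_h^2/d'\}\le nd_h\sqrt{2s}.$$

**Conclusion.** There are at most $L^2$ choices of $(m,d)$, and $d_h\le1+2r\sqrt N/L^2$. Adding the four parts gives
$$E|U_h(\nu)|\le2L^2\,E|U_{h-1}(\nu/2)|+O\big(nr\sqrt{sN}+L^4ns/\nu\big).$$
By (7), $nr\sqrt{sN}=O(X)$ and $L^4ns/\nu=O(X^2/N)=O(X)$. The implied constants do not depend on $C$. By induction, the first term is at most $2L^2\cdot2CX/\rho\le CX/2$. So $E|U_h(\nu)|\le CX$ for a large enough absolute constant $C$. ∎

### B.4 Proof of Theorem 2

Since $S(\cdot)$ is nonincreasing, it suffices to treat $\varepsilon\ge1/T$.

Consider an average of $m$ independent $[0,1]$ variables with mean $\bar\mu$. By Hoeffding [1963, Theorem 1], its tail probability beyond $x$ is at most $e^{-m\,\mathrm{kl}(x,\bar\mu)}$ on either side. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(x,\bar\mu)\ge(\sqrt x-\sqrt{\bar\mu})^2$. There are fewer than $2KN<4T$ pairs $(j,B)$. The table is therefore invalid with probability at most $8Te^{-2L}\le1/T$, and invalid tables contribute at most $1$ to $R(T)$.

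Fix a valid table. The last cycles of segments cost at most $K\min\{s,N\}\le KM$. In every other round, $0\le v_j-b_j\mu_{t,j}\le2\varepsilon$ for all $j$.

Let $h(c)\le L$ be the largest $h$ for which $c$ is $h$-accurate. Every agent $I$ shown in cycle $c$ has $g^L_I(c)\le\theta(c)$. By Lemma 3,
$$v_*-v_I\le v_*\Delta_I\le2\theta(c)+12\,v_*\,r_{h(c)+1}.$$

Cycles with $h(c)=L$ or $v_*<2^{-L}$ contribute at most $2L$ to $\sum_cv_*r_{h(c)+1}$. Any other cycle has $v_*\in[\nu,2\nu)$ for some $\nu\in\{1,1/2,\dots,2^{-L}\}$, and it lies in $U_{h(c)+1}(\nu)$. By Lemma 5,
$$E\sum_cv_*r_{h(c)+1}\le2L+\sum_{h=1}^L\sum_\nu2\nu r_h\,E|U_h(\nu)|=O(L^7M).$$
Each cycle has $K$ rounds. Together with Lemma 4 and $KN<2T$, this gives
$$R(T)=O(L^7KM)=O\Big(L^7\big(\varepsilon T+\sqrt{S(\varepsilon)KT}\big)\Big).\qquad∎$$
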